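\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Xt}{\widetilde{\mathcal X}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\sA}{\mathsf A}
\newcommand{\sM}{\mathsf M}
\newcommand{\sy}{\mathrm{sym}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\wl}{\mathrm{wl}}
\newcommand{\cut}{\square}

\title{A Converse to the Graphon-Signal Analysis\\ of Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

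\begin{abstract}
Message passing neural networks (MPNNs) with normalized sum aggregation are Lipschitz continuous in the graphon-signal cut distance, and their Lipschitz constant controls their generalization error. They are also universal, but the known universal approximation theorems give no control of this constant. We close this gap with a converse of the Lipschitz theorem. Namely, 1) every function that is $L$-Lipschitz in cut distance, and is computed by $T$ rounds of message passing with arbitrary aggregation, is a uniform limit of $L$-Lipschitz MPNNs with $T$ layers. Neither the depth nor the constant increases. This holds for directed and undirected graphons and kernels with multidimensional signals, and for every concave modulus of continuity. 2) Consequently, we determine the exact Lipschitz constant that MPNNs need to fit given data, and turn the known generalization bound into an excess risk bound without an approximation term. 3) For a fixed step signal, a single layer on directed graphons is Lipschitz in cut norm if and only if it is a normalized sum layer with bounded messages and a Lipschitz update.
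\end{abstract}

\section{Introduction}

A learning guarantee for message passing neural networks (MPNNs) has two parts. Some network in the hypothesis class must fit the target, and all networks in the class must generalize. For graphs of unbounded size, both parts have been studied through graph limits.

Levie \cite{L23} showed that MPNNs with normalized sum aggregation are Lipschitz continuous in the cut metric on graphon-signals. Rauchwerger and Levie \cite{RL25} extended this to readouts, to the cut distance, to multidimensional signals, and to directed and signed kernels. Their generalization bound \cite[Theorem 5.2]{RL25} depends on a network only through its Lipschitz constant and a bound on its output. On the approximation side, MPNNs are dense among the continuous functions that are invariant under color refinement \cite{B23,RJL25,AGL26}. These results build on the iterated degree measures of \cite{GR22}.

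The two parts have not been available for the same class of networks. The density theorems rest on the Stone--Weierstrass theorem, which lets the Lipschitz constant of the approximant grow as the error shrinks, even for a $1$-Lipschitz target. Approximate separation of points does not prevent this. For example, let $h:[0,1]\to\R$ repeatedly rise for time $2\eta$ and fall for time $\eta$, at unit speed. Its fibers have diameter $O(\eta)$, yet every $1$-Lipschitz function of the form $\psi\circ h$ oscillates by at most $1/3+O(\eta)$. Thus, the existing theory leaves open whether stable MPNNs can express all stable targets, and whether another aggregation could express more at the same level of stability.

This paper answers both questions.
\begin{itemize}
\item The uniform closure of the $L$-Lipschitz $T$-layer MPNNs is exactly the set of $L$-Lipschitz functions computed by $T$ rounds of arbitrary message passing (Theorem~\ref{thm:main}). The main tool is a regularity lemma whose output depends on its input in an almost nonexpansive way (Theorem~\ref{thm:reg}).
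\item We deduce an exact formula for the separation power of Lipschitz MPNNs, and an excess risk bound against all Lipschitz message passing algorithms (Corollaries~\ref{cor:sep} and~\ref{cor:risk}).
\item For a single layer, we show that Lipschitz continuity in cut norm forces the normalized sum architecture itself (Theorem~\ref{thm:layer}).
\end{itemize}

Approximation with a prescribed Lipschitz constant is known for feedforward networks \cite{ALG19}, and for DeepSets in the metric of a fixed mean embedding \cite{HGK26}. A related density theorem on Wasserstein space appears in \cite{FSS23}. The new difficulty on graphs is that the features of every round are computed from the same edges, so that perturbing one round disturbs the others. Our starting point is a device from the theory of Lipschitz-free spaces: mollify, and then interpolate on a much finer grid (see \cite{PS15}). We implement it by operations on the graph.

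\section{Graphon-Signals and the Cut Distance}

We work in the setting of \cite{RL25}. Fix $r>0$, $d\in\mathbb N$, and an interval $J\in\{[0,1],[-1,1]\}$. A \emph{graphon-signal} is a pair $G=(W,f)$ of measurable functions $W:[0,1]^2\to J$ and $f:[0,1]\to[-r,r]^d$. We either require $W$ to be symmetric (the \emph{symmetric case}) or do not (the \emph{directed case}). Throughout, $\X$ is any one of the four resulting spaces. A graph-signal on $n$ nodes is identified with its step graphon-signal. We call it \emph{simple} if it has no loops and its weights lie in $J\cap\{-1,0,1\}$.

The \emph{cut norms} of a kernel and of a signal are
\[
\|U\|_\cut=\sup_{A,B}\Big|\int_{A\times B}U\Big|,\qquad
\|f\|_\cut=\frac1d\sup_A\Big\|\int_A f\Big\|_1 .
\]
The \emph{cut metric} is $d_\cut((W,f),(V,g))=\|W-V\|_\cut+\|f-g\|_\cut$. Its infimum over measure preserving relabelings is the \emph{cut distance} $\delta_\cut$. The quotient $\Xt$ of $\X$ by zero cut distance is compact \cite{RL25}.

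We allow any standard probability space as the node set. Then $\delta_\cut$ is the infimum of $d_\cut$ over couplings of the node sets; see \cite[Section 6]{J13}, where the argument by step functions applies equally to signals. We use the following standard facts without further comment.
\begin{itemize}
\item Cut norms are bounded by $L^1$ norms, and $\|f\|_1\le 2d^2\|f\|_\cut$ for signals.
\item Cut norms are unchanged by measure preserving pullbacks. They do not increase under multiplication by a $[0,1]$-valued function of one node.
\item $\|\int U(\cdot,y)g(y)\,dy\|_1\le4\|U\|_\cut\|g\|_\infty$.
\end{itemize}
If $Q$ is a conditional expectation on the node set, $QU$ and $UQ$ denote its application to the first and to the second variable of $U$, respectively.

\section{Message Passing Networks and Algorithms}

\begin{definition}[MPNN]
A \emph{$T$-layer MPNN} $\Theta$ consists of Lipschitz maps $\xi_t,\mu_t$, $1\le t\le T$, and $\psi$ between Euclidean spaces. It acts by $f^{(0)}=f$ and
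\[
f^{(t)}(x)=\mu_t\Big(f^{(t-1)}(x),\int W(x,y)\,\xi_t\big(f^{(t-1)}(y)\big)\,dy\Big),
\qquad
\Theta(W,f)=\psi\Big(\int f^{(T)}(x)\,dx\Big).
\]
\end{definition}

This is the architecture of \cite[Section 3]{RL25} with constant receiver functions. We compare it with the most general form of message passing. For a graph-signal with weights $a_{ij}$ and features $f_i$, \emph{color refinement} is defined by
\[
\wl_0(i)=f_i,\qquad
\wl_{t+1}(i)=\Big(\wl_t(i),\ \{\!\{(a_{ij},\wl_t(j)):j\in[n]\}\!\}\Big).
\]
Two graph-signals on $n$ nodes are \emph{$T$-equivalent} if their multisets of colors $\wl_T$ agree.

\begin{definition}[$T$-round function]
A function $F:\Xt\to\R$ is a \emph{$T$-round function} if $F(G)=F(H)$ for all $T$-equivalent simple graph-signals $G,H$.
\end{definition}

The output of any deterministic anonymous algorithm that aggregates over the rows of the adjacency matrix for $T$ rounds has this invariance (compare \cite{X19,M19}). The algorithm may use maxima, medians, attention, nonlinear functions of the edge weights, or a virtual node. Its steps may be discontinuous and may depend on $n$. Simple graph-signals are dense in $\Xt$, so a function that is uniformly continuous on them extends uniquely to $\Xt$.

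\section{Graphon-Signal Analysis of Color Refinement}

This section states the tools behind the main theorem. The proofs are in the appendices. From now on, $T\ge1$.

\subsection{Smooth Features}

A \emph{feature} $h$ assigns to each $G\in\X$ a bounded measurable function $h_G:[0,1]\to\R$. It is a \emph{graph feature} if every $h_G$ is constant. Put
\[
\|h\|_\BL=\sup_G\|h_G\|_\infty+\sup_{G\ne H}\frac{\|h_G-h_H\|_1}{d_\cut(G,H)},\qquad
(\sA h)_G=\int W(\cdot,y)h_G(y)\,dy,\qquad (\sM h)_G=\int h_G .
\]
Let $\cL_0$ be the algebra of polynomials in the coordinates of $f$, and let $\cL_{t+1}$ be the algebra generated by $\cL_t\cup\sA\cL_t$. Let $\cN_t$ be the $\|\cdot\|_\BL$-closure of the algebra generated by $\cL_t\cup\sM\cL_t$.

\begin{lemma}\label{lem:feat}
We have $\sA\cN_t\subset\cN_{t+1}$ and $\sM\cN_t\subset\cN_t$, and smooth functions of finitely many elements of $\cN_t$ lie in $\cN_t$. Every graph feature in $\cN_T$ is a $\|\cdot\|_\BL$-limit of $T$-layer MPNNs. The maps of these MPNNs can be taken to be $\tanh$ networks with one hidden layer.
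\end{lemma}

See Appendix~\ref{app:feat} for the proof.

\subsection{From Simple Graphs to Graphons}

The definition of a $T$-round function involves only finite simple graphs. Continuity carries the invariance over to graphons, and makes it depend only on sums of weights. This is a finite-depth relative of the theorem of Hladk\'y and Hng \cite{HH23} on fractionally isomorphic graphons.

\begin{lemma}\label{lem:inv}
Let $(V,f)$ and $(V^*,f)$ be graphon-signals on the same node set. Let $\cP_0,\dots,\cP_T$ be successively finer finite partitions, with conditional expectations $P_t$. Suppose that $f$ is $\cP_0$-measurable, that
\[
VP_t=P_{t+1}VP_t\quad(0\le t<T),\qquad\text{and that}\qquad VP_{T-1}=V^*P_{T-1}.
\]
Then $F(V,f)=F(V^*,f)$ for every continuous $T$-round function $F$.
\end{lemma}

See Appendix~\ref{app:inv} for the proof.

\subsection{A Lipschitz Regularity Lemma}

The regularity lemma of \cite[Section 4.2]{RL25} replaces a graphon-signal by a nearby one that is described by finitely many numbers. It says nothing about how the replacement varies with the input. In the next theorem, the replacement is almost nonexpansive. Moreover, the numbers that describe it, as far as $T$-round functions can tell, are computed by $T$ normalized sums.

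\begin{theorem}[Lipschitz regularity lemma]\label{thm:reg}
For every $\epsilon>0$ there are a random vector $u$, maps $S_u:\X\to\Xt$, and graph features $s_1,\dots,s_m\in\cN_T$ such that the following hold.
\begin{enumerate}[(i)]
\item $\delta_\cut(S_uG,G)\le\epsilon$ for all $u$ and $G$.
\item $\delta_\cut(S_uG,S_uH)\le(1+\epsilon)\,d_\cut(G,H)$ for all $u$, $G$ and $H$.
\item For every continuous $T$-round function $F$ there is a smooth $\psi:\R^m\to\R$ such that, for all $G$,
\[
\E_uF(S_uG)=\psi\big(s_1(G),\dots,s_m(G)\big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:reg}. In each round, every node rounds its vector of edge densities at random to a fine grid, and then adds noise that is much larger than the mesh. The rounding leaves finitely many colors. The noise makes the law of the total displacement almost independent of the input, which gives (ii). A small fraction of the nodes take uniformly random colors, so that no color has small mass. The edges are then changed to realize the new densities exactly, while preserving those of earlier rounds.

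\section{Converse Graphon-Signal Analysis of MPNNs}

\subsection{Universal Approximation with the Same Lipschitz Constant}

A \emph{modulus} is a nonzero, continuous, concave, nondecreasing function $\varpi:[0,\infty)\to[0,\infty)$ with $\varpi(0)=0$. A function $F$ \emph{has modulus} $\varpi$ if $|F(G)-F(H)|\le\varpi(\delta_\cut(G,H))$ for all $G,H$. By compactness, every continuous function on $\Xt$ has some modulus. The case $\varpi(\delta)=L\delta$ of the next theorem is the converse of the readout statement in \cite[Theorem 5.1]{RL25}.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\varpi$ be a modulus. For $F:\Xt\to\R$, the following are equivalent.
\begin{enumerate}[(i)]
\item $F$ is a $T$-round function with modulus $\varpi$.
\item For every $\epsilon>0$ there is a $T$-layer MPNN $\Theta$ with modulus $\varpi$ such that
\[
\sup_{G\in\Xt}|F(G)-\Theta(G)|\le\epsilon .
\]
\end{enumerate}
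In (ii), all maps of $\Theta$ can be taken to be $\tanh$ networks with one hidden layer.
\end{theorem}

One network of finite width serves graphs of all sizes. The theorem and the next two corollaries are proved in Appendix~\ref{app:main}.

\subsection{The Separation Power of Lipschitz MPNNs}

The results of \cite{B23,RJL25} identify the topology in which MPNNs separate points. Theorem~\ref{thm:main} identifies the exact metric under a cut-Lipschitz constraint. Define
\[
\delta_T(G,H)=\inf\sum_{i=0}^{m}\delta_\cut(H_i,G_{i+1}),
\]
where $H_0=G$, $G_{m+1}=H$, and the infimum is over $m\ge0$ and over $T$-equivalent pairs $(G_i,H_i)$, $1\le i\le m$, of simple graph-signals. This is the cut distance with free moves between graphs that color refinement does not distinguish.

\begin{corollary}\label{cor:sep}
Let $\emptyset\ne\mathcal D\subset\Xt$ and $L>0$. A function $F:\mathcal D\to\R$ is a uniform limit on $\mathcal D$ of $T$-layer MPNNs that are $L$-Lipschitz on $(\Xt,\delta_\cut)$ if and only if $F$ is $L$-Lipschitz for $\delta_T$. In particular,
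\[
\delta_T(G,H)=\sup\big\{\Theta(G)-\Theta(H):\ \Theta\text{ is a $T$-layer MPNN, $1$-Lipschitz for }\delta_\cut\big\}.
\]
\end{corollary}

\subsection{An Excess Risk Theorem for MPNNs}

Consider $N$ independent samples from a distribution on $\Xt\times\{0,1\}^C$. Let the loss $\mathcal E$ be $L_{\mathcal E}$-Lipschitz in each argument for the $\ell^\infty$ norm, and let $\mathcal R$ and $\hat{\mathcal R}$ be the statistical and empirical risks. Let $\mathrm{Lip}$ be the class of $L$-Lipschitz functions $\Xt\to([-B,B]^{d'},\ell^\infty)$, and let $\kappa_\X(\epsilon)$ be the covering number of $\Xt$. By \cite[Theorem 5.2]{RL25}, for fixed $\epsilon>0$, with probability at least $1-p$ every member of $\mathrm{Lip}$ satisfies
\[
|\mathcal R-\hat{\mathcal R}|\le\Delta:=2\epsilon L_{\mathcal E}\max\{L,1\}
+\big(L_{\mathcal E}(B+1)+|\mathcal E(0,0)|\big)
\sqrt{\frac{2\big(2^C\kappa_\X(\epsilon)\ln2+\ln(1/p)\big)}{N}} .
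\]

\begin{corollary}\label{cor:risk}
Let $\hat\Theta$ minimize $\hat{\mathcal R}$, up to an error $\alpha$, among the $T$-layer MPNNs in $\mathrm{Lip}$. With probability at least $1-p$,
\[
\mathcal R(\hat\Theta)\le\inf_F\mathcal R(F)+2\Delta+\alpha,
\]
where $F$ ranges over all members of $\mathrm{Lip}$ whose coordinates are $T$-round functions.
\end{corollary}

\subsection{Lipschitz Layers}

For one layer there is an exact representation, from which the Lipschitz constant can be read off. Consider the directed case, and fix a signal $f$ with finitely many values, each taken on a set of positive measure. A \emph{layer} is a map
\[
\Lambda(W)(x)=\Psi\big(f(x),\ \text{law of }(W(x,Y),f(Y))\big),
\]
where $Y$ is uniform in $[0,1]$ and $\Psi$ is an arbitrary real Borel function. We use the norm $\|U\|_{\infty\to1}=\sup_{|g|\le1}\|\int U(\cdot,y)g(y)\,dy\|_1$, which lies between $\|U\|_\cut$ and $4\|U\|_\cut$.

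\begin{theorem}\label{thm:layer}
For a layer $\Lambda$ and $L\ge0$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\|\Lambda(W)-\Lambda(V)\|_1\le L\|W-V\|_{\infty\to1}$ for all $W,V$.
\item There are $m\in\mathbb N$, a probability vector $\pi\in\R^m$, a message function $\xi$ with values in $[-1,1]^m$, and an update $\mu$ with $|\mu(a,v)-\mu(a,v')|\le L\sum_k\pi_k|v_k-v_k'|$, such that
\[
\Lambda(W)(x)=\mu\Big(f(x),\int W(x,y)\,\xi(f(y))\,dy\Big).
\]
\end{enumerate}
In this case, for every $p\ge1$, some normalized sum layer with $p$ message channels approximates $\Lambda(W)(x)$ within $L/\sqrt p$ for all $W$ and $x$.
\end{theorem}

The last bound does not depend on $d$ or on the number of values of $f$. The proof, in Appendix~\ref{app:layer}, uses Pietsch's domination argument in the nonlinear form of \cite{FJ09}.

\section{Conclusion}

Lipschitz continuity in cut distance and invariance under $T$ rounds of color refinement characterize the closure of the $T$-layer MPNNs with a given Lipschitz constant. Hence approximation and generalization hold in the same hypothesis class, and no other aggregation enlarges its closure.

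Three limitations remain. The number of colors in the construction is exponentiated in every round, so we get no useful width bound for deep networks. The constant that we control is that of the whole network, and the product of the constants of its layers may be much larger. Finally, we do not know whether a Lipschitz function that is invariant only under color refinement run to stability can be approximated by MPNNs with the same constant.

\appendix

\section{Properties of Smooth Features}\label{app:feat}

\begin{proof}[Proof of Lemma~\ref{lem:feat}]
The norm $\|\cdot\|_\BL$ is submultiplicative and finite on the coordinates of $f$, and $\|\sM h\|_\BL\le\|h\|_\BL$. For $G=(W,f)$ and $H=(V,g)$,
\[
\|(\sA h)_G-(\sA h)_H\|_1\le\|h_G-h_H\|_1+4\|h_H\|_\infty\|W-V\|_\cut ,
\]
so $\|\sA h\|_\BL\le5\|h\|_\BL$. The finite sums $\sum_iP_ig_i$, where $g_i\in\cL_t$ and $P_i$ is a polynomial in elements of $\sM\cL_t$, are dense in $\cN_t$. The operators $\sA$ and $\sM$ map such a sum to $\sum_iP_i\,\sA g_i$ and to $\sum_iP_i\,\sM g_i$. This proves both inclusions.

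If $h=(h_1,\dots,h_m)$ takes values in a compact box $Y$, then
\begin{equation}\label{eq:C1}
\|\varphi(h)\|_\BL\le\|\varphi\|_{C^1(Y)}\Big(1+\sum_i\|h_i\|_\BL\Big).
\end{equation}
Polynomials are dense in $C^1(Y)$, so $\cN_t$ is closed under smooth functions.

A graph feature $h\in\cN_T$ equals $\sM h$, and is therefore a limit of polynomials in elements of $\sM\cL_T$. By induction on $t\ge1$, every finite list of elements of $\cL_t$ is computed by $t$ layers with polynomial message and update functions. Hence $h$ is a limit of $T$-layer networks whose maps are polynomials.

Networks with one hidden $\tanh$ layer are Lipschitz, and they are dense in $C^1(Y)$ \cite{H91}. Approximate each polynomial map $\varphi$ by such networks $\varphi_n$, on a box whose interior contains the closure of its set of inputs. If $h_n\to h$ in $\|\cdot\|_\BL$, then $\varphi_n(h_n)-\varphi(h_n)\to0$ by \eqref{eq:C1}, and $\varphi(h_n)\to\varphi(h)$ by submultiplicativity. Applying this layer by layer finishes the proof.
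\end{proof}

\section{Invariance on Graphon-Signals}\label{app:inv}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
By continuity, it suffices to approximate the pair by $T$-equivalent simple graph-signals.

\emph{Step 1: finite node sets.} Shrink both kernels slightly towards the midpoint of $J$, and average them in both variables over a fine finite partition that refines $\cP_T$. This preserves the hypotheses. We may thus assume that the node set is finite, with positive masses, and that all weights are interior to $J$.

\emph{Step 2: rational data.} Put $\Delta_t=P_t-P_{t-1}$ for $0\le t\le T+1$, where $P_{-1}=0$ and $P_{T+1}=I$. The hypotheses on the kernels say that
\[
\Delta_sV\Delta_t=0\quad(s\ge t+2),\qquad \Delta_s(V-V^*)\Delta_t=0\quad(t\le T-1).
\]
Replace the masses and the entries of $V$ and $V-V^*$ by nearby rationals, keeping symmetry if required. Then delete the displayed blocks, computed for the new masses. In the symmetric case, delete their transposes too. The deletion is linear, with rational coefficients that depend continuously on the masses. So the result is rational, is close to the original pair, and satisfies the hypotheses. After splitting nodes, we may assume that there are $n$ nodes of equal mass.

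\emph{Step 3: simple graphs.} Write $J=[w_-,w_+]$ and $V_{ij}=w_-+(w_+-w_-)e_{ij}/q$, with integers $0\le e_{ij}\le q$. Use the same $q$ for $V^*$. Choose independent uniform $\theta_{ll'}=\theta_{l'l}\in\Z_q$ for $1\le l<l'\le m$. On $[n]\times[m]\times\Z_q$, give the node $(i,l,s)$ the feature $f_i$. The weight from $(i,l,s)$ to $(j,l',s')$ is $0$ if $l=l'$. If $l\ne l'$, it is $w_+$ when
\[
(\theta_{ll'}+s+s')\bmod q<e_{ij},
\]
and $w_-$ otherwise. Its expectation is then $V_{ij}$.

A fixed normalized cut sum is a sum of $\binom m2$ independent terms, each with range at most $4/m^2$. By Hoeffding's inequality, it deviates from its mean by more than $\alpha$ with probability at most $2e^{-\alpha^2m^2/4}$. There are $4^{nmq}$ cuts, and the pairs with $l=l'$ have mass $1/m$. Hence suitable outcomes converge to $(V,f)$ in cut distance as $m\to\infty$. Do the same for $V^*$.

From a node over $i$ to the nodes over $j$, the construction assigns $w_+$ exactly $(m-1)e_{ij}$ times, $w_-$ exactly $(m-1)(q-e_{ij})$ times, and $0$ a further $q$ times. So, for $X\in\cP_t$ and $t<T$, the multiset of weights to the nodes over $X$ is determined by $X$ and $\sum_{j\in X}e_{ij}$. This sum depends only on the $\cP_{t+1}$-part of $i$, and it is the same for $V$ and $V^*$. By induction, $\wl_t$ is the same function of the $\cP_t$-part in both graphs, for all $t\le T$. Thus the graphs are $T$-equivalent.
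\end{proof}

\section{The Lipschitz Regularity Lemma}\label{app:reg}

\subsection{Rounding Hidden by Noise}

Fix a smooth even probability density $\phi_1$ supported in $[-1,1]$, and let $\beta=\phi_1*(1-|\cdot|)_+$. Then $\beta$ is smooth, nonnegative and supported in $[-2,2]$, and
\begin{equation}\label{eq:beta}
\sum_{j\in\Z}\beta(t-j)=1,\qquad\sum_{j\in\Z}j\,\beta(t-j)=t .
\end{equation}
Let $0<\eta\le\sigma$. A \emph{rounding} of $y\in\R^m$ is a random vector $k$ with independent coordinates and $\PP(k_i=\eta j)=\beta(y_i/\eta-j)$. Thus $\E k=y$ and $\|k-y\|_\infty\le2\eta$. A \emph{noise vector} $\omega$ is independent of $k$, and has independent coordinates with density $\phi(s)=\phi_1(s/\sigma)/\sigma$. The \emph{displacement} is $\zeta=k+\omega-y$. It satisfies $\|\zeta\|_\infty\le3\sigma$.

\begin{lemma}\label{lem:round}
There is a constant $C$, depending only on $\phi_1$, with the following property. For $y,y^*\in\R^m$, the pairs $(k,\omega)$ and $(k^*,\omega^*)$ can be coupled, measurably in $(y,y^*)$, so that
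\[
\PP(\zeta\ne\zeta^*)\le\frac{C\eta}{\sigma^2}\|y-y^*\|_1,\qquad
\PP(k\ne k^*)\le\frac C\eta\|y-y^*\|_1 .
\]
\end{lemma}

\begin{proof}
We couple the coordinates independently, so assume $m=1$. The joint density of $(k/\eta,\zeta)$ is $q_y(j,\zeta)=\beta(y/\eta-j)\,\phi(\zeta+s_j)$, where $s_j=y-\eta j$. Clearly $\|\partial_yq_y\|_1\le C/\eta$. Write $\beta_j,\beta_j'$ for the values of $\beta,\beta'$ at $y/\eta-j$. The density $\bar q_y$ of $\zeta$ satisfies
\[
\partial_y\bar q_y=\frac1\eta\sum_j\beta_j'\,\phi(\cdot+s_j)+\sum_j\beta_j\,\phi'(\cdot+s_j).
\]
Only indices with $|s_j|\le2\eta$ contribute. By \eqref{eq:beta}, $\sum\beta_j=1$, $\sum\beta_j'=0$ and $\sum\beta_j's_j=-\eta$. By Taylor's formula, the two terms therefore equal $-\phi'$ and $\phi'$, up to errors of $L^1$ norm $O(\eta\|\phi''\|_1)$. Hence $\|\partial_y\bar q_y\|_1\le C\eta/\sigma^2$.

Couple the common part $\min(q_y,q_{y^*})$ identically. Couple the two remainders by the maximal coupling of their $\zeta$-marginals, whose difference is $\bar q_y-\bar q_{y^*}$. This gives both bounds.
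\end{proof}

\subsection{The Construction}

Fix $0<\epsilon<1$ and put $\gamma=\epsilon/(8T)$. We prove Theorem~\ref{thm:reg} with $(2+2r)\epsilon$ in (i), which suffices. Let $J[s]$ be the set of points of $J$ at distance at least $s$ from both endpoints. For a kernel $U$, let $U^\sy(z,z')=U(z,z')+U(z',z)$ in the symmetric case, and $U^\sy=U$ in the directed case. Pointwise statements hold almost everywhere.

There are stages $0,\dots,T$. Each has its own parameters $\sigma,\eta,\kappa>0$. They are chosen in this order, each sufficiently small given all earlier choices, and they never depend on the input $G=(W,f)$. We always take $\eta\le\sigma\le\gamma/16$ and $\kappa\le1/2$.

In each stage, a node holds a vector $y$ and independently draws three variables:
\begin{itemize}
\item a rounding $k^0$ of $y$;
\item a uniform point $k^1$ of a finite grid $\Gamma$ that contains all possible values of $k^0$;
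\item a bit $a$ with $\PP(a=0)=\kappa$.
\end{itemize}
Its \emph{label} is $k=ak^0+(1-a)k^1$, and the node is \emph{reset} if $a=0$. Drawing means that the node set is enlarged by these variables, so the resulting graphon is not random. The node also receives a noise vector, which we keep as a separate independent coordinate.

After stage $t$ we have a node set $\Omega_t$, a kernel $W_t$ on it, and a \emph{color} $c_t:\Omega_t\to C_t$. The color is the list of labels so far, and $C_t$ is the product of the grids. None of these objects involves the noise. Let $Q_s$ be conditional expectation given $c_s$, with $Q_{-1}=0$, and put $D_s=Q_s-Q_{s-1}$. We also regard $D_s$ as an operator on $\R^{C_s}$. It depends smoothly on the positive masses of the colors, and has norm at most $2$ on $\ell^\infty$. We maintain the following invariants.
\begin{enumerate}
\item[(I1)] Each color has mass at least a positive constant independent of $G$. The kernel $W_t$ takes values in $J[m_t]$, where $m_t=\epsilon/2-t\gamma$, and it is symmetric in the symmetric case.
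\item[(I2)] $W_tQ_s=Q_{s+1}W_tQ_s$ for $0\le s<t$.
\item[(I3)] $\Omega_t=[0,1]\times H_t$ for a finite set $H_t$, with measure $q_h(x)\,dx$ on $[0,1]\times\{h\}$, where $q_h\in\cN_t$. For each $h,h'$,
\[
W_t\big((x,h),(x',h')\big)=\alpha\,W(x,x')+\sum_ig_i(x)\,g_i'(x'),
\]
with a constant $\alpha$ and finitely many $g_i,g_i'\in\cN_t$, all depending on $h,h'$.
\end{enumerate}

\paragraph{Stage $0$.}
Take $y=(1-\epsilon)f(x)$, and let $\Gamma$ consist of the points of $(\eta\Z)^d$ of sup norm at most $(1-\epsilon/2)r$. Call the noise vector $\omega_\circ$. With $w_0$ the midpoint of $J$, put
\[
c_0=k,\qquad W_0=(1-\epsilon)W+\epsilon w_0,\qquad \hat f=c_0+\omega_\circ .
\]For small $\sigma$, the grid contains all roundings and $\hat f\in[-r,r]^d$. The invariants hold.

\paragraph{From stage $t$ to stage $t+1$.}
Write $D=D_t$, $c=c_t(z)$ and $c'=c_t(z')$. Let $B=Q_tW_tQ_t$, viewed as a matrix with rows $B_c\in\R^{C_t}$. The node $z$ holds
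\[
y(z)=(W_tQ_t)(z,\cdot)-B_c\in[-2,2]^{C_t}.
\]
We have $\E[y\mid c]=0$. By (I2), also $Dy=y$. Take $\Gamma=(\eta\Z\cap[-3,3])^{C_t}$, and call the noise vector $\omega_t$.

Fix a smooth $\chi:\R^{C_t}\to[0,1]$ that equals $1$ on $J[m_t-\gamma/4]^{C_t}$ and vanishes outside $J[m_t-\gamma/2]^{C_t}$. Define vectors in the range of $D$ by
\[
\rho_0(c,k)=\chi(B_c+Dk)\,Dk,\qquad
\bar\rho(c)=\frac1{|\Gamma|}\sum_{k\in\Gamma}\rho_0(c,k),\qquad
\rho(c,k)=\rho_0(c,k)-\kappa\bar\rho(c).
\]
By convexity, $B_c+\rho_0$ has entries in $J[m_t-\gamma/2]$. Since $\|Dk^0-y\|_\infty\le4\eta\le\gamma/4$, we have $\rho_0(c,k^0)=Dk^0$. The rounding is unbiased, so $\E[\rho_0(c,k)\mid c]=\kappa\bar\rho(c)$. Therefore $\E[\rho\mid c]=0$.

Regard a vector $v(z)\in\R^{C_t}$ as the kernel $(z,z')\mapsto v(z)_{c'}$. Let $a,a'$ be the new bits of $z,z'$. Set
\begin{equation}\label{eq:step}
W_{t+1}=
\begin{cases}
B+a(W_t-B)+\rho-ay&\text{in the directed case},\\[2mm]
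B+aa'(W_t-B)+\Big[a'\Big(\dfrac{\rho}{1-\kappa}-ay\Big)\Big]^\sy&\text{in the symmetric case}.
\end{cases}
\end{equation}

\emph{Verification of (I1).} The color $(c,k)$ has at least $\kappa/|\Gamma|$ times the mass of $c$. In the symmetric case, the value of $W_{t+1}$ is
\begin{itemize}
\item $B$, if both nodes are reset;
\item an entry of $B_c+\rho_0$ for the reset node, up to $O(\kappa)$, if exactly one is reset;
\item $W_t$, up to $8\eta+O(\kappa)$, if neither is reset.
\end{itemize}
In the directed case, the last two alternatives apply for $a=0$ and $a=1$, respectively. For small $\kappa$, this proves (I1), and also $\|W_{t+1}-W_t\|_1\le\gamma$.

\emph{Verification of (I2).} We claim that
\begin{equation}\label{eq:row}
(W_{t+1}Q_t)(z,\cdot)=B_c+\rho(c,k).
\end{equation}
In the directed case this is immediate. In the symmetric case, average \eqref{eq:step} over $z'$ given $c'$. The second term gives $a(1-\kappa)y$, and the bracket gives $\rho-a(1-\kappa)y$. The transposed bracket gives zero, because $\rho$ and $y$ have mean zero on every color. This proves \eqref{eq:row}, and hence (I2) for $s=t$. For $s<t$, the operator $Q_s$ annihilates the range of $D$. So $W_{t+1}Q_s=BQ_s=W_tQ_s$, and (I2) persists.

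\emph{Verification of (I3).} We use Lemma~\ref{lem:feat}. The masses $\lambda_c$ of the colors lie in $\cN_t$. So do their reciprocals, by (I1). Next,
\[
(W_tQ_t)\big((\cdot,h),c'\big)=\frac1{\lambda_{c'}}\sum_{h'\text{ of color }c'}\Big(\alpha\,\sA q_{h'}+\sum_ig_i\,\sM(g_i'q_{h'})\Big)\in\cN_{t+1}.
\]
Hence the coordinates of $B$, $y$ and $\rho$ lie in $\cN_{t+1}$. The rounding probabilities are smooth functions of $y$. Together with \eqref{eq:step}, this gives (I3).

\paragraph{The noisy graphon-signal.}
On $\Omega_t$ enlarged by the noise vectors, define
\[
N_t=\sum_{s<t}(D_s\omega_s)^\sy,\qquad \hat G_t=(W_t+N_t,\hat f).
\]
Here $D_s\omega_s$ is the kernel $(z,z')\mapsto(D_s\omega_s(z))_{c_s(z')}$. For any masses of the colors, $|N_T|\le\epsilon/8$. Since $m_T=3\epsilon/8$, the kernel of $\hat G_T$ takes values in $J$. Its $L^1$ distance from $W$ is at most $\epsilon+T\gamma+\epsilon/8$. With the parameters of stage $0$, we have $\|\hat f-f\|_\cut\le\epsilon r+3\sigma+2r\kappa$. Therefore, for small parameters,
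\begin{equation}\label{eq:close}
\delta_\cut(\hat G_T,G)\le(5/4+2r)\,\epsilon .
\end{equation}

\subsection{The Construction Is Almost Nonexpansive}

Stars denote the objects built from a second input $G^*$.

\begin{lemma}\label{lem:couple}
The parameters can be chosen, along with constants $K_t$, so that the following holds. For all $G,G^*\in\X$, with $\delta=d_\cut(G,G^*)$, and all $t\le T$, the node sets of $\hat G_t$ and $\hat G_t^*$ have a coupling under which
\begin{gather}
d_\cut(\hat G_t,\hat G_t^*)\le\big(1+(t+1)\gamma\big)\,\delta,\label{eq:sharp}\\
\|W_t-W_t^*\|_\cut+\PP(c_t\ne c_t^*)+\sum_{s<t}\E\|\omega_s-\omega_s^*\|_1\le K_t\,\delta.\label{eq:rough}
\end{gather}
\end{lemma}

\begin{proof}
Start from the identity coupling of $[0,1]$. In each stage, use the same $a$ and $k^1$ for both inputs, and couple $(k^0,\omega)$ by Lemma~\ref{lem:round}, given $y$ and $y^*$. We write $K$ for constants that do not depend on the inputs or on the parameters of the current stage. Constants $K'$ may also depend on the current $\sigma$ and $\eta$, but not on $\kappa$.

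In every stage, $\E\|y-y^*\|_1\le K\delta$. In stage $0$, this is the equivalence of the signal cut norm and the $L^1$ norm. In later stages, it follows from \eqref{eq:rough} and the lower bound on the masses. These also show that the masses, $B$ and $D$ differ by at most $K\delta$ between the inputs. By Lemma~\ref{lem:round} and $\omega=\zeta+y-k^0$,
\begin{equation}\label{eq:aux}
\PP(\zeta\ne\zeta^*)\le\frac{K\eta}{\sigma^2}\,\delta,\qquad
\PP(k^0\ne k^{0*})+\E\|\omega-\omega^*\|_1\le K'\delta .
\end{equation}

\emph{Stage $0$.} We have $W_0-W_0^*=(1-\epsilon)(W-W^*)$ and
\[
\hat f-\hat f^*=a(y-y^*)+a(\zeta-\zeta^*)+(1-a)(\omega_\circ-\omega_\circ^*).
\]
The cut norm of the right-hand side is at most $\|f-f^*\|_\cut+(K\eta/\sigma+K'\kappa)\delta$. Taking $\eta$ and then $\kappa$ small gives \eqref{eq:sharp}. The bound \eqref{eq:rough} follows from \eqref{eq:aux}.

\emph{Stage $t+1$.} Define $R$ by $W_{t+1}=W_t+(Dk^0-y)^\sy+R$. Since $Dy=y$,
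\begin{equation}\label{eq:split}
W_{t+1}+N_{t+1}=(W_t+N_t)+(D\zeta)^\sy+R .
\end{equation}
The entries of $D\zeta$ are at most $6\sigma$ in absolute value. Hence, as kernels,
\[
\|D\zeta-D^*\zeta^*\|_1
\le12\sigma\big(\PP(\zeta\ne\zeta^*)+\PP(c_t\ne c_t^*)\big)+3\sigma\|D-D^*\|
\le K\Big(\frac\eta\sigma+\sigma\Big)\delta .
\]

To estimate $R-R^*$, split the pairs of nodes according to $(a,a')$. The bits are shared by the two inputs and are independent of all other drawn variables. If $a=a'=1$, then
\[
R=-\kappa\bar\rho\quad\text{(directed case)},\qquad
R=\frac\kappa{1-\kappa}\,(Dk^0-\bar\rho)^\sy\quad\text{(symmetric case)}.
\]
By \eqref{eq:aux}, this part contributes at most $K'\kappa\delta$ to $\|R-R^*\|_\cut$.

Fix any other value of $(a,a')$. Then $R$ is the sum of either $-W_t$ or $0$, and a bounded expression. For fixed values of $c_t,k^0,k^1$ at both nodes, this expression is a $K'$-Lipschitz function of the masses, $B$, $y(z)$ and $y(z')$. By \eqref{eq:rough} and \eqref{eq:aux}, the two versions of $R$ differ by at most $K'\delta$ in cut norm. This value of $(a,a')$ has probability at most $\kappa$, so by independence it contributes at most $K'\kappa\delta$.

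By \eqref{eq:split}, the left-hand side of \eqref{eq:sharp} grows by at most $(K\sigma+K\eta/\sigma+K'\kappa)\delta$. Choosing $\sigma$, then $\eta$, then $\kappa$ makes this at most $\gamma\delta$. Finally, \eqref{eq:rough} follows from the definition of $R$, the bound on $R-R^*$, and \eqref{eq:aux}.
\end{proof}

\subsection{A Finite Description}

All parameters of the stages are now fixed. Consider any node set colored by $C_T$, with positive masses $\lambda$. Let $V$ be a kernel on it with values in $J[\epsilon/8]$, symmetric in the symmetric case. Call $V$ \emph{admissible} if $VQ_s=Q_{s+1}VQ_s$ for all $s<T$. Then $VQ_{T-1}$ is a $C_T\times C_{T-1}$ matrix. Adjoin independent noise vectors with the laws chosen above, and put
\[
\langle V\rangle=(V+N^\lambda,\ c_0+\omega_\circ),
\]
where $N^\lambda$ is the kernel $N_T$ formed with the masses $\lambda$. In particular, $\hat G_T=\langle W_T\rangle$.

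\begin{lemma}\label{lem:finite}
If $F$ is a continuous $T$-round function and $V$ is admissible, then $F(\langle V\rangle)$ depends only on $\lambda$ and $VQ_{T-1}$.
\end{lemma}

\begin{proof}
Let $V,V^*$ have the same data. Couple their node sets so that the colors agree, and use the same noise. By continuity, we may round the noise coordinates towards zero to a fine grid. They then take finitely many values and still have mean zero.

Let $\cP_t$ be generated by $c_t,\omega_\circ,\omega_0,\dots,\omega_{t-1}$. The signal is $\cP_0$-measurable. Since the noise is independent, $VP_t=VQ_t$, and likewise for $V^*$.

Now apply $P_t$ to the second variable of each term of $N^\lambda$. The term $(D_s\omega_s(z))_{c_s(z')}$ is unchanged for $s\le t$. It becomes zero for $s>t$, since then $Q_tD_s=0$. The transposed term $(D_s\omega_s(z'))_{c_s(z)}$ is unchanged for $s<t$. It becomes zero for $s\ge t$, since $\E\omega_s=0$. Every surviving term is $\cP_{t+1}$-measurable in $z$. Thus Lemma~\ref{lem:inv} applies to $V+N^\lambda$ and $V^*+N^\lambda$.
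\end{proof}

\subsection{Smoothing the Readout}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\emph{Parameters.} Let $\mathcal A$ be the affine space of pairs $p=(\lambda,E)$, where $\lambda\in\R^{C_T}$ has sum $1$, and $E$ is a $C_T\times C_T$ matrix, symmetric in the symmetric case. Let $\Pi$ be the linear map that keeps $\lambda$ and adds up the columns of $E$ that lie over the same color in $C_{T-1}$.

For $\lambda>0$, start from the kernel $E_{cc'}/(\lambda_c\lambda_{c'})$ on $(C_T,\lambda)$. Delete its blocks $D_s(\cdot)D_t$ with $s\ge t+2$, and in the symmetric case their transposes. Call the result $B(p)$. It is smooth in $p$, it satisfies the equations of admissibility, and $B(p)Q_{T-1}$ is determined by $\Pi p$.

For an input $G$, let $p(G)$ consist of the masses of the colors $c_T$ and of the integrals $E_{cc'}$ of $W_T$ over pairs of colors. By (I2), $B(p(G))=Q_TW_TQ_T$. Define $(s_1,\dots,s_m)(G)=\Pi p(G)$. Its coordinates are the masses, and products of masses with entries of $W_TQ_{T-1}$. By (I3) and \eqref{eq:row}, they are graph features in $\cN_T$.

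By (I1), the closure of $\{p(G):G\in\X\}$ is compact, and has an open neighborhood $\mathcal U\subset\mathcal A$ on which $\lambda>0$ and $B(p)$ is admissible. Let $u$ have a smooth density on the direction space of $\mathcal A$, supported in a ball of small radius $\tau$. Below, implied constants do not depend on $\tau$ or on the inputs.

\emph{The maps $S_u$.} Let $p=p(G)$, and let $\lambda'$ be the first component of $p+u$. Multiply the measure on $\Omega_T$ by the density $w=\lambda'_{c_T}/\lambda_{c_T}$, and put
\[
V_u(z,z')=B(p+u)_{cc'}+\frac{W_T(z,z')-B(p)_{cc'}}{w(z)\,w(z')},\qquad S_uG=\langle V_u\rangle,
\]
where now $c=c_T(z)$ and $c'=c_T(z')$. For the old measure, $(W_T-B(p))Q_{T-1}=0$ by (I2). The factor $1/w(z')$ cancels the change of measure, so $V_uQ_{T-1}=B(p+u)Q_{T-1}$ for the new measure. Also $V_u=W_T+O(\tau)$ uniformly. Hence $V_u$ is admissible for small $\tau$.

\emph{Proof of (i) and (ii).} The kernel of $S_uG$ is $W_T+N_T+Z$, where
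\[
Z(z,z')=\alpha_{cc'}\,W_T(z,z')+\beta_{cc'} .
\]
The coefficients $\alpha_{cc'}$ and $\beta_{cc'}$ are smooth functions of $p$, $u$ and the noise vectors of the two nodes, and they vanish identically at $u=0$. The same is true of $w-1$ on each color. Hence these functions are $O(\tau)$, and are $O(\tau)$-Lipschitz in $p$ and in the noise.

By a maximal coupling, changing a node density from $w$ to $w^*$ moves a graphon-signal by $O(\|w-w^*\|_1)$ in cut distance. So $\delta_\cut(S_uG,\hat G_T)=O(\tau)$, and (i) follows from \eqref{eq:close}.

For (ii), use the coupling of Lemma~\ref{lem:couple} with $t=T$. By \eqref{eq:rough}, $\|p(G)-p(G^*)\|=O(\delta)$. Splitting over the finitely many pairs of colors and using \eqref{eq:rough} again gives
\[
\|Z-Z^*\|_\cut+\|w-w^*\|_1=O(\tau)\,\delta .
\]
First compare the two graphon-signals under the coupling measure multiplied by $w$. This increases cut norms by a factor of at most $\|w\|_\infty^2=1+O(\tau)$. Then change the density of the second one from $w$ to $w^*$. By \eqref{eq:sharp},
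\[
\delta_\cut(S_uG,S_uG^*)\le\big(1+(T+1)\gamma+O(\tau)\big)\,\delta\le(1+\epsilon)\,\delta
\]
for small $\tau$, since $(T+1)\gamma\le\epsilon/4$.

\emph{Proof of (iii).} By Lemma~\ref{lem:finite}, there is a function $\varphi$ on the open subset $\Pi\mathcal U$ of $\Pi\mathcal A$ with $F(\langle B(p)\rangle)=\varphi(\Pi p)$ for $p\in\mathcal U$. It is continuous, because the left-hand side is continuous in $p$ and $\Pi:\mathcal A\to\Pi\mathcal A$ is open. The same lemma gives $F(S_uG)=\varphi(\Pi p(G)+\Pi u)$.

The vector $\Pi u$ has a smooth compactly supported density on the direction space of $\Pi\mathcal A$. Hence $s\mapsto\E_u\varphi(s+\Pi u)$ is smooth near the compact closure of $\{\Pi p(G)\}$. A cutoff, followed by an affine projection onto $\Pi\mathcal A$, extends it to a smooth function $\psi$ on $\R^m$.
\end{proof}

\section{Approximation, Separation and Excess Risk}\label{app:main}

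\begin{proof}[Proof of Theorem~\ref{thm:main}]
On graph-signals with $n$ nodes, the $t$-th hidden feature of an MPNN is a function of $\wl_t$, by induction. So $T$-layer MPNNs are $T$-round functions. This property and the modulus both pass to uniform limits. Hence (ii) implies (i).

Assume (i). For $\epsilon>0$, apply Theorem~\ref{thm:reg} and put $\tilde F(G)=\E_uF(S_uG)$. Then $\|\tilde F-F\|_\infty\le\varpi(\epsilon)$. Writing $\delta=d_\cut(G,H)$, concavity gives
\[
|\tilde F(G)-\tilde F(H)|\le\varpi\big((1+\epsilon)\delta\big)\le(1+\epsilon)\,\varpi(\delta).
\]
We always have $\delta\le2+2r$. So concavity also gives $\varpi(\delta)\ge b\delta$, where $b=\varpi(2+2r)/(2+2r)>0$.

By Theorem~\ref{thm:reg}(iii) and Lemma~\ref{lem:feat}, $\tilde F$ is a graph feature in $\cN_T$. Hence there is a $T$-layer MPNN $\Theta_0$, built from $\tanh$ networks, with $\|\Theta_0-\tilde F\|_\BL\le b\epsilon$. It satisfies
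\[
|\Theta_0(G)-\Theta_0(H)|\le(1+2\epsilon)\,\varpi\big(d_\cut(G,H)\big).
\]
Since $\Theta_0$ is invariant under relabeling and $\varpi$ is continuous, we may replace $d_\cut$ by $\delta_\cut$. The MPNN $\Theta=\Theta_0/(1+2\epsilon)$ therefore has modulus $\varpi$. Moreover,
\[
\|\Theta-F\|_\infty\le\varpi(\epsilon)+b\epsilon+2\epsilon\|F\|_\infty ,
\]
which tends to $0$ with $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
By the definition of $\delta_T$, a function on $\Xt$ is $L$-Lipschitz for $\delta_T$ if and only if it is a $T$-round function that is $L$-Lipschitz for $\delta_\cut$. This proves necessity. For sufficiency, extend $F$ to $\Xt$ by $G\mapsto\inf_{H\in\mathcal D}\{F(H)+L\delta_T(G,H)\}$, and apply Theorem~\ref{thm:main}. The formula is the case $F=\delta_T(\cdot,H)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Approximate each coordinate of $F$ by Theorem~\ref{thm:main}, run the networks in parallel, and clip the outputs to $[-B,B]$. This exhibits $F$ as a uniform limit of $T$-layer MPNNs $\Theta_n\in\mathrm{Lip}$, so $\mathcal R(\Theta_n)\to\mathcal R(F)$. On the event of \cite[Theorem 5.2]{RL25},
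\[
\mathcal R(\hat\Theta)\le\hat{\mathcal R}(\hat\Theta)+\Delta\le\hat{\mathcal R}(\Theta_n)+\alpha+\Delta\le\mathcal R(\Theta_n)+\alpha+2\Delta .
\]
Let $n\to\infty$, and take the infimum over $F$.
\end{proof}

\section{Representation of Lipschitz Layers}\label{app:layer}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
If (ii) holds, then
\[
\|\Lambda(W)-\Lambda(V)\|_1\le L\sum_k\pi_k\Big\|\int(W-V)(\cdot,y)\,\xi_k(f(y))\,dy\Big\|_1\le L\|W-V\|_{\infty\to1}.
\]

Assume (i). Let $I_1,\dots,I_n$ be the level sets of $f$. Write $\Psi_i(w)$ for the output at a node of $I_i$ whose row is $w:[0,1]\to J$. Take finitely many triples $(i_l,w_l,v_l)$ and weights $t_l\ge0$. Choose disjoint sets $X_l\subset I_{i_l}$ with measures proportional to $t_l$. Give the nodes of $X_l$ the row $w_l$ in $W$ and the row $v_l$ in $V$, and give all other nodes zero rows. Then (i) becomes
\begin{equation}\label{eq:summing}
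\sum_lt_l\,|\Psi_{i_l}(w_l)-\Psi_{i_l}(v_l)|\le L\sup_{|g|\le1}\sum_lt_l\,|\langle w_l-v_l,g\rangle| .
\end{equation}

Let $\bar w$ be obtained from a row $w$ by averaging on each $I_j$. Choose rows $w_1,\dots,w_M$ that, as random variables on each $I_j$, are independent copies of $w$. Then $\Psi_i(w_l)=\Psi_i(w)$. The functions $w_l-\bar w$ are orthogonal and have $L^2$ norm at most $1$. By \eqref{eq:summing} with $t_l=1/M$ and Bessel's inequality, $|\Psi_i(w)-\Psi_i(\bar w)|\le L/\sqrt M$. Letting $M\to\infty$ gives $\Psi_i(w)=\Psi_i(\bar w)$.

For rows that are constant on each $I_j$, the supremum in \eqref{eq:summing} is attained in the finite set $\Sigma$ of functions that are constantly $1$ or $-1$ on each $I_j$. By the minimax theorem, for every finite list of triples $(i,w,v)$ with such rows there is a probability vector $\pi$ on $\Sigma$ for which
\begin{equation}\label{eq:dom}
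|\Psi_i(w)-\Psi_i(v)|\le L\sum_{g\in\Sigma}\pi_g\,|\langle w-v,g\rangle|
\end{equation}
holds on the whole list. By compactness of the simplex, one $\pi$ works for all such triples. Neither side changes when the rows are averaged, so \eqref{eq:dom} holds for all rows.

Put $Rw=(\langle w,g\rangle)_{g\in\Sigma}$ and $\xi(f(y))=(g(y))_{g\in\Sigma}$. If $a_i$ is the value of $f$ on $I_i$, define
\[
\mu(a_i,v)=\inf_w\big\{\Psi_i(w)+L\|v-Rw\|_{L^1(\pi)}\big\}.
\]
By \eqref{eq:dom}, this function is finite and $L$-Lipschitz on $L^1(\pi)$, and $\mu(a_i,Rw)=\Psi_i(w)$. This proves (ii).

Finally, $R:L^2[0,1]\to L^2(\pi)$ has Hilbert--Schmidt norm $1$. Its singular value truncation $R_p$ to rank at most $p$ therefore satisfies $\|R-R_p\|\le1/\sqrt p$. The vector $R_pw$ is a linear function of at most $p$ inner products of $w$ with functions that are constant on each $I_j$. So $w\mapsto\mu(a_i,R_pw)$ is a normalized sum layer with $p$ message channels. Since $\|w\|_2\le1$, its error is at most $L/\sqrt p$.
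\end{proof}

\end{document}
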